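\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\title{On Mixture Policies in Remote Estimation of Markov Sources: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits rate-constrained remote estimation of a finite Markov source over an erasure channel, with a maximum a posteriori (MAP) receiver and penalties that grow with the duration of an error. Luo and Pappas stated that the optimum is attained by a \emph{switching policy} or by a \emph{simple mixture} of two switching policies that differ in one state, and they gave the mixture coefficient. We prove a corrected form of this theorem without dynamic programming. We assume that the penalties satisfy a summability condition and that the MAP estimate is eventually periodic in the age of information; both assumptions are weaker than premises of the original proof. We obtain the simple mixture, with the same coefficient, unless two Lagrangian-optimal switching policies have disjoint recurrent classes. In that case one initial coin toss suffices. The exception cannot arise for an aperiodic source with a unique most likely state. Examples show that it does arise in general, that the two policies need not be those of adjacent multipliers, and that a switching policy must be allowed to transmit while the estimate is correct.
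\end{abstract}
\begin{IEEEkeywords}
Remote estimation, constrained Markov decision process, occupation measure, switching policy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{sensor} with a limited transmission budget has to decide which estimation errors are worth correcting. The harm done by an error often depends on its type and on how long it has lasted~\cite{maatouk,luo-cost}. If the receiver predicts the source between updates, the age of information (AoI) matters as well, since it determines what the receiver will report next.

Luo and Pappas~\cite{luo} combined these effects in a constrained Markov decision process (CMDP) with countably many states and unbounded costs. Their main result~\cite[Theorem~3]{luo} says that an optimal sensor compares the error duration with a threshold and randomizes in at most one state, with an explicit probability. The argument passes through an average-cost Bellman equation, relative value iteration, submodularity, piecewise linearity of the Lagrangian value, a theorem of Beutler and Ross~\cite{beutler}, and a limit in the multiplier. The recurrence properties that it needs are asserted without proof.

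Our aim is to replace this chain by a direct argument about long-run state-action frequencies. Throughout, the penalties are summable in the sense of Assumption~\ref{as:growth}, and the MAP estimate is eventually periodic in the AoI (Assumption~\ref{as:periodic}). The contributions are the following.

(1) We obtain the switching structure by \emph{sorting}. Moving the transmissions to the longest-lasting errors of each type keeps their frequency and cannot raise the cost. The proof is one induction.

(2) We obtain the mixture by taking a sorted optimum of largest Euclidean norm. Such a point can be perturbed along at most one line, and this gives the two policies and the coefficient. Beyond elementary analysis and convexity, we use only two textbook facts about Markov chains.

(3) We show that the statement printed in~\cite{luo} is false in three respects, so that only a corrected form can be proved. The two policies must be chosen at the critical multiplier itself. They may have no common recurrent state. They may also have to transmit while the estimate is correct.

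Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} contains the theorem and its proof. The counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Threshold results for error-duration metrics are usually derived from monotonicity of a value function, as for the age of incorrect information (AoII)~\cite{maatouk} and the age of consecutive error~\cite{luo-cost}. A rate constraint is then handled by mixing two Lagrangian-optimal policies. Beutler and Ross~\cite{beutler} justified this step for finite state spaces under an accessibility hypothesis. Sennott~\cite{sennott} treated denumerable state spaces, and her construction is applied to AoI in~\cite{ceran}. A recent two-policy mixture theorem for AoII with general sources appears in~\cite{bountrogiannis}, where optimality of thresholds is left open.

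The occupation-measure approach is also classical. Compactness of the set of state-action frequencies is studied by Altman and Shwartz~\cite{altman}. The principle that one constraint needs at most one randomization is obtained from extreme points by Ross~\cite{ross} and Borkar~\cite{borkar}. Splitting a randomized policy at a single state is studied by Feinberg and Rothblum~\cite{feinberg}. Our Lemma~\ref{lem:compact} and Steps~1--3 of the main proof are direct versions of these ideas. The excursion identity in Step~3 is the regeneration argument of~\cite{luo} read backwards, and the formula for the coefficient is due to~\cite{luo}.

Closer to our setting, Sun and Pappas~\cite{sun} study a finite estimation model in which policies can have several recurrent classes, and they realize the optimum by one initial randomization. Dadlani \emph{et al.}~\cite{dadlani} obtain one-state randomization for a finite age model. As we do, they transmit in unoccupied states and use runs of packet losses to connect recurrent classes. Zanni \emph{et al.}~\cite{zanni} use stabilization of the MAP estimate to represent it by a finite table.

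This paper differs from those works in two ways. First, the thresholds come from the sorting lemma, which we have not seen elsewhere, although its one-step inequality is the familiar bathtub principle~\cite[Theorem~1.14]{lieb}. Second, we invoke no theorem on Markov decision processes and no result of~\cite{luo}, so there are no hypotheses of a general CMDP theorem to verify.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
The model is that of~\cite{luo}. The source $\{X_t\}$ is an irreducible Markov chain on a finite set $\mathbb{X}$ with $|\mathbb{X}|\ge2$. It has transition matrix $M$ and stationary distribution $\mu$. Put $\kappa=\max_x M_{x,x}<1$.

In slot $t$ the sensor transmits ($U_t=1$) or idles ($U_t=0$). The channel states $H_t\in\{0,1\}$ are i.i.d.\ and independent of the source, with $\Pr[H_t=1]=p_s\in(0,1)$ and $p_f=1-p_s$. The value $X_t$ is \emph{delivered} if $U_tH_t=1$. We start the clock with a delivery in slot $0$. A \emph{policy} chooses $U_t$, possibly at random, from $X_{0:t}$ and the earlier actions and deliveries.

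Let $Z_t$ be the last delivered value and $\Theta_t$ its age. The receiver outputs $\hat X_t=g(Z_t,\Theta_t)$, where $g(z,\theta)$ maximizes $M^\theta_{z,x}$ over $x$. Ties are broken by an order that may depend on $z$ but not on $\theta$.

\subsection{Performance Measure}
The holding time $\Delta_t$ is $0$ if $X_t=\hat X_t$. Otherwise it is the number of consecutive slots, up to and including $t$, in which the pair $(X,\hat X)$ has had its present value. Slot $t$ costs $\rho_{X_t,\hat X_t}(\Delta_t)$, where each $\rho_{i,j}$ is non-decreasing and $\rho_{i,j}(0)=0$. The average cost and the transmission frequency are
\begin{align}
\J(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}^\pi\big[\rho_{X_t,\hat X_t}(\Delta_t)\big],\label{eq:J}\\
F(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}^\pi[U_t].\label{eq:F}
\end{align}

\subsection{Problem Formulation}
Fix $F_{\max}\in(0,1)$. A policy is \emph{optimal} if it minimizes $\J$ among all policies with $F\le F_{\max}$. For $\lambda\ge0$, it is \emph{$\lambda$-optimal} if it minimizes $\J+\lambda F$ among all policies.

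\begin{assumption}\label{as:growth}
$\sum_{\delta}(M_{i,i}p_f)^\delta\rho_{i,j}(\delta)<\infty$ for all $i\ne j$.
\end{assumption}
\begin{assumption}\label{as:periodic}
For each $z$, the sequence $\theta\mapsto g(z,\theta)$ is eventually periodic.
\end{assumption}

Assumption~\ref{as:growth} follows from~\cite[Assumption~1]{luo} by the ratio test. Assumption~\ref{as:periodic} weakens the premise, taken for granted in~\cite[Appendix~A]{luo}, that $g(z,\theta)$ is eventually constant. It holds if $M$ is aperiodic and $\mu$ has a unique maximizer. It also holds if all eigenvalues of $M$ are real, and hence for every reversible source, because each difference $M^\theta_{z,i}-M^\theta_{z,j}$ then has an eventually constant sign along even $\theta$ and along odd $\theta$. Both assumptions are in force from now on.

The \emph{forecast} in slot $t$ is the sequence of estimates that the receiver would output if nothing more were delivered,
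\[
R_t=\big(g(Z_{t-1},\Theta_{t-1}+n)\big)_{n\ge1}.
\]
We call $(X_t,R_t)$ the \emph{context}. Let $\mathbb{K}$ be the set of contexts that can occur at some time after a delivery. It is finite by Assumption~\ref{as:periodic}. A context $k=(x,r)$ is an \emph{error context} if $x\ne r_1$, and we write $\rho_k=\rho_{x,r_1}$.

Let $D_t$ be the value that $\Delta_t$ would take if slot $t$ brought no delivery. The state is $S_t=((X_t,R_t),D_t)$.\footnote{The state in~\cite{luo} is $(X_t,Z_{t-1},\Theta_{t-1},\Delta_{t-1})$. Updating the holding time also requires $X_{t-1}$, and $D_t$ absorbs that comparison. The forecast merges pairs $(z,\theta)$ with the same future estimates, as is done in~\cite[Corollary~1]{luo}. Without merging, a policy that never transmits would have no recurrent state.} It lies in the set $\mathbb{S}$ of pairs $(k,\delta)$ with $\delta\ge1$ for error contexts and $\delta=0$ for the others. Action $u$ in state $(k,\delta)$ has expected cost $(1-p_su)\rho_k(\delta)$. The transition law $P$ has two properties.
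\begin{itemize}
\item[P1.] The law $P(k'|k,u)$ of the next context does not depend on $\delta$.
\item[P2.] If $r_1=r_2\ne x$, nothing is delivered, and the source stays at $x$, then the next state is $(k^+,\delta+1)$, where $k^+=(x,(r_2,r_3,\dots))$. In every other event the next value of $\delta$ is $1$ in an error context and $0$ otherwise.
\end{itemize}

\begin{definition}\label{def:switching}
A \emph{stationary} policy transmits in state $s$ with a fixed probability $\pi(s)$. It is \emph{unichain} if some state is accessible from every state. It is a \emph{switching policy} if there are thresholds $\delta_k^*\in\{0,1,\dots,\infty\}$ such that it transmits in $(k,\delta)$ exactly when $\delta\ge\delta_k^*$.
\end{definition}

A threshold thus depends on the source value, the last update and the AoI. This is the monotonicity that is argued in~\cite[Appendix~C]{luo} and used in~\cite[Algorithm~1]{luo}. The displayed form~\cite[Eq.~(22)]{luo} is narrower: it indexes thresholds by the current error alone and forbids transmission when the estimate is correct. Section~\ref{sec:correct} shows that policies of that form do not suffice.

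\section{Structural Results}\label{sec:main}
We first pass from policies to occupation measures. We then sort an occupation measure and turn it back into a policy. The theorem follows by choosing a suitable sorted optimum.

\subsection{Existence of an Optimal Occupation Measure}
An \emph{occupation measure} is a probability vector $q$ on $\mathbb{S}\times\{0,1\}$ that satisfies
\begin{equation}
q(s')=\sum_{s,u}q(s,u)P(s'|s,u),\qquad s'\in\mathbb{S}.\label{eq:balance}
\end{equation}
Here and below, omitted arguments of $q$ are summed out. Let $\Q$ be the convex set of occupation measures, and define
\[
\J(q)=\sum_{k,\delta,u}q(k,\delta,u)(1-p_su)\rho_k(\delta),\quad F(q)=\sum_s q(s,1).
\]
We say that $q$ \emph{follows} $\pi$ at $s$ if $q(s,1)=\pi(s)q(s)$, and that it \emph{randomizes} at $s$ if $q(s,0)q(s,1)>0$. Each $q\in\Q$ follows some stationary policy at all states, and its state marginal is a stationary distribution of that policy.

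We use two standard facts about countable Markov chains (see, e.g.,~\cite[Ch.~1]{norris}). First, a stationary distribution is a convex combination of the stationary distributions of closed positive recurrent classes. Thus $q$ is a convex combination of its normalized restrictions $q_C\in\Q$ to such classes $C$, which we call the \emph{classes of $q$}. Second, the stationary distribution on such a class is proportional to the expected numbers of visits during one excursion from any fixed state of the class.

\begin{lemma}\label{lem:compact}
The following hold in the $\ell^1$ topology.
\begin{enumerate}
\item[i.] $\Q$ is compact, $F$ is continuous, and $\J$ is lower semicontinuous.
\item[ii.] For every policy $\pi$, the sequence $\bar q_T=\frac1T\sum_{t=1}^T\Pr[(S_t,U_t)=\cdot\,]$ is relatively compact. Each limit point $q$ lies in $\Q$ and satisfies $\J(q)\le\J(\pi)$ and $F(q)\le F(\pi)$. If $\pi$ is stationary, then $q$ follows $\pi$.
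\item[iii.] For each $f>0$, some $q\in\Q$ has $\J(q)<\infty$ and $F(q)\le f$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:compact}.
\end{IEEEproof}

In particular, a unichain policy $\pi$ is followed by exactly one occupation measure $q_\pi$, and its only closed class is positive recurrent. We write $\mu_\pi$ for the state marginal of $q_\pi$.

\subsection{Switching Structure}
For an error context $k$ and $d\ge1$, define the tails
\[
N_k(d)=\sum_{\delta\ge d}q(k,\delta),\qquad B_k(d)=\sum_{\delta\ge d}q(k,\delta,1),
\]
and let $W_k(d)=N_k(d)-p_sB_k(d)$ be the part left uncorrected. We regard these as row vectors indexed by $k$. Let $A_{k,k^+}=M_{x,x}$ whenever the error can continue as in P2, and let all other entries of the matrix $A$ be zero. By P1 and P2, the balance equations~\eqref{eq:balance} are equivalent to
\begin{align}
q(k')&=\sum_{k,u}q(k,u)P(k'|k,u),&&k'\in\mathbb{K},\label{eq:context}\\
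N(d+1)&=W(d)A,&&d\ge1.\label{eq:tail}
\end{align}
Writing $\rho_k$ as the sum of its increments gives
\begin{equation}
\J(q)=\sum_k\sum_{d\ge1}\big[\rho_k(d)-\rho_k(d-1)\big]W_k(d).\label{eq:cost}
\end{equation}

\begin{definition}
An occupation measure is \emph{sorted} if $q(k,\delta,1)\,q(k,\delta',0)=0$ whenever $\delta<\delta'$. It is \emph{pure} if it has one class and randomizes nowhere.
\end{definition}

\begin{lemma}[Sorting]\label{lem:sort}
For every $q\in\Q$ there is a sorted $q^*\in\Q$ with $F(q^*)=F(q)$ and $\J(q^*)\le\J(q)$.
\end{lemma}
\begin{IEEEproof}
The function $h_k(y)=y-p_s\min\{y,B_k(1)\}$ is nonnegative and non-decreasing for $y\ge0$. Since $B_k(d)\le\min\{N_k(d),B_k(1)\}$, we have $W_k(d)\ge h_k(N_k(d))$. Run~\eqref{eq:tail} with equality in this bound, starting from $N^*(1)=N(1)$:
\[
W_k^*(d)=h_k(N_k^*(d)),\qquad N^*(d+1)=W^*(d)A.
\]
The recursion preserves order, so induction gives $N^*(d)\le N(d)$ and $W^*(d)\le W(d)$. Since $N^*(2)\le N(2)\le N^*(1)$, it also shows that $N^*(d)$ decreases to zero.

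In each error context, let $q^*$ have tails $N_k^*(d)$ and
\[
B_k^*(d)=\min\{N_k^*(d),B_k(1)\}.
\]
In the other contexts let $q^*=q$. Both $B_k^*$ and $N_k^*-B_k^*$ decrease to zero, so $q^*\ge0$. The $(k,u)$-marginal is unchanged, which preserves total mass, $F$ and~\eqref{eq:context}. Equation~\eqref{eq:tail} holds by construction. Hence $q^*\in\Q$, and $\J(q^*)\le\J(q)$ by~\eqref{eq:cost}. Finally, $q^*(k,\delta,1)>0$ forces $N_k^*(\delta+1)<B_k(1)$. Then $B_k^*(\delta+1)=N_k^*(\delta+1)$, so there is no idle mass above $\delta$.
\end{IEEEproof}

The \emph{completion} of a sorted $q$ is the following stationary policy $\pi$. If $q(s)>0$, then $\pi(s)=q(s,1)/q(s)$. In any other state $(k,\delta)$ it transmits, unless $q(k,\delta',0)>0$ for some $\delta'>\delta$, in which case it idles. Since $q$ is sorted,
\begin{equation}
\pi(k,\delta)>0\ \Longrightarrow\ \pi(k,\delta')=1\ \text{ for all }\delta'>\delta.\label{eq:monotone}
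\end{equation}
In particular, the completion of a pure sorted measure is a switching policy.

\begin{lemma}\label{lem:realize}
Let $q\in\Q$ be sorted, with one class $C$ and $\J(q)<\infty$. Let $\pi'$ be its completion, possibly altered at one state of $C$. Then $\pi'$ is unichain, and its averages in~\eqref{eq:J} and~\eqref{eq:F} converge to $\J(q_{\pi'})$ and $F(q_{\pi'})$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:realize}.
\end{IEEEproof}

\subsection{Structure of Optimal Policies}
\begin{definition}
Let $\pi^-$ and $\pi^+$ be unichain switching policies that differ in exactly one state $i_0$, which is positive recurrent under both. At each visit to $i_0$, the \emph{simple mixture} $(\alpha,\pi^-,\pi^+)$ selects $\pi^-$ with probability $\alpha\in(0,1)$ and $\pi^+$ otherwise. It keeps that choice until the next visit.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:growth} and~\ref{as:periodic} hold.
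\begin{enumerate}
\item[i.] For each $\lambda\ge0$, some unichain switching policy of finite cost is $\lambda$-optimal. A $\lambda$-optimal policy is optimal if $F=F_{\max}$, or if $\lambda=0$ and $F\le F_{\max}$.
\item[ii.] Suppose that no unichain switching policy meets this criterion for any $\lambda$. Then there are $\lambda>0$ and $\lambda$-optimal unichain switching policies $\pi^-,\pi^+$ with $F(\pi^+)<F_{\max}<F(\pi^-)$ for which one of the following holds, where
\begin{equation}
\beta=\frac{F_{\max}-F(\pi^+)}{F(\pi^-)-F(\pi^+)}.\label{eq:beta}
\end{equation}
\begin{enumerate}
\item[(a)] They differ in exactly one state $i_0$, which is positive recurrent under both, and the simple mixture $(\alpha,\pi^-,\pi^+)$ is optimal for
\begin{equation}
\alpha=\frac{\beta\mu_{\pi^-}(i_0)}{\beta\mu_{\pi^-}(i_0)+(1-\beta)\mu_{\pi^+}(i_0)}.\label{eq:alpha}
\end{equation}
\item[(b)] Their recurrent classes are disjoint, and it is optimal to choose once, at the start, $\pi^-$ with probability $\beta$ and $\pi^+$ otherwise.
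\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with part (ii).

\emph{Step 1: Choice of an optimum.} Let
\[
v(f)=\min\{\J(q'):q'\in\Q,\ F(q')\le f\}.
\]
By Lemma~\ref{lem:compact}, $v(f)$ is finite for $f>0$, and every policy with $F\le F_{\max}$ costs at least $v(F_{\max})$. The sorted minimizers for $f=F_{\max}$ form a compact set, which is nonempty by Lemma~\ref{lem:sort}. Let $q$ be one of largest Euclidean norm.

\emph{Step 2: One degree of freedom.} Consider the convex set
\[
\GG=\{q'\in\Q: q'\le cq\text{ for some constant }c\}.
\]
Its members are sorted and have finite cost. Suppose that $q',q''\in\GG$ have the same frequency, and put $\eta=\gamma(q'-q'')$ with $\gamma>0$ small. Then $q\pm\eta\in\GG$ have frequency $F(q)$, and their costs average to $\J(q)$. So both are sorted minimizers. The identity
\[
\|q+\eta\|^2+\|q-\eta\|^2=2\|q\|^2+2\|\eta\|^2
\]
now forces $\eta=0$. The linear function $F$ is therefore one-to-one on the convex set $\GG$, so $\GG$ lies on a line.

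\emph{Step 3: At most two pure components.} Let $\pi$ be the completion of $q$. Suppose that $q$ randomizes at a state $i_0$ in a class $C$. Conditioning an excursion from $i_0$ on its first action expresses $q_C$ as a proper convex combination of two measures $q^0\ne q^1$ in $\GG$. Here $q^u$ is the occupation measure of the class of $i_0$ when $\pi(i_0)$ is replaced by $u$.

Both measures vanish outside $C$ and follow $\pi$ at every $s\ne i_0$. These conditions are linear, so they hold on the whole line, and hence on $\GG$. It follows that $q=q_C$. It also follows that $q$ randomizes at no other state $j$, since splitting at $j$ would give a member of $\GG$ that does not follow $\pi$ at $j$. Thus $q^0$ and $q^1$ are pure.

If instead $q$ randomizes nowhere, the measures $q_C\in\GG$ are pure and have disjoint supports. A line contains at most two of them.

In all cases, either $q$ is pure or
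\begin{equation}
q=\beta q^-+(1-\beta)q^+,\qquad 0<\beta<1,\label{eq:split}
\end{equation}
with distinct pure $q^\pm\in\GG$. By Step~2 we may label them so that $F(q^+)<F(q^-)$.

\emph{Step 4: The multiplier.} The function $v$ is convex and non-increasing, so it has a supporting line of some slope $-\lambda\le0$ at $F_{\max}$. Hence
\begin{equation}
\J(q')+\lambda F(q')\ge\J(q)+\lambda F_{\max},\qquad q'\in\Q.\label{eq:support}
\end{equation}
By Lemma~\ref{lem:compact}, every policy obeys the same bound. Taking $q'=q$ gives $\lambda(F_{\max}-F(q))=0$, so $q$ attains equality in~\eqref{eq:support}.

If $q$ were pure, its completion would meet the criterion in~(i), by Lemma~\ref{lem:realize}. So~\eqref{eq:split} holds, and both $q^\pm$ attain equality in~\eqref{eq:support}. If $\lambda$ were $0$, the completion of $q^+$ would meet the criterion. Thus $\lambda>0$ and $F(q)=F_{\max}$.

\emph{Step 5: The policies.} If $q$ randomizes at $i_0$, let $\pi^\pm$ agree with $\pi$ except that at $i_0$ it takes the action used by $q^\pm$. These are switching policies by~\eqref{eq:monotone}. By Lemma~\ref{lem:realize}, the policies $\pi$ and $\pi^\pm$ are unichain and have the costs and frequencies of $q$ and $q^\pm$. So $\pi$ is optimal, $\pi^\pm$ are $\lambda$-optimal, and applying $F$ to~\eqref{eq:split} gives~\eqref{eq:beta}. Moreover, $\pi$ is the simple mixture with $\alpha=q(i_0,\pi^-(i_0))/q(i_0)$, which equals~\eqref{eq:alpha} by~\eqref{eq:split}. This is case~(a).

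Otherwise $q$ has two classes, and we take $\pi^\pm$ to be the completions of $q^\pm$. Their averages converge by Lemma~\ref{lem:realize}, so the initial coin toss has cost $\J(q)$ and frequency $F_{\max}$. This is case~(b).

For part (i), let $q$ instead be a sorted minimizer of $\J+\lambda F$ over $\Q$ of largest norm. Step~2 now applies to every pair $q',q''\in\GG$, so $\GG=\{q\}$. By Step~3, $q$ is pure, and its completion is $\lambda$-optimal by Lemmas~\ref{lem:compact} and~\ref{lem:realize}. Finally, if $\pi$ meets the criterion and $F(\pi')\le F_{\max}$, then $\J(\pi')\ge\J(\pi)+\lambda(F(\pi)-F(\pi'))\ge\J(\pi)$.
\end{IEEEproof}

The multiplier in (ii) is the breakpoint considered in~\cite{luo}. Indeed, let $0<\epsilon\le\lambda$ and let $\pi_{\lambda\pm\epsilon}$ be $(\lambda\pm\epsilon)$-optimal. Adding the optimality inequalities of $\pi^\pm$ and $\pi_{\lambda\pm\epsilon}$ gives
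\[
F(\pi_{\lambda+\epsilon})\le F(\pi^+)<F_{\max}<F(\pi^-)\le F(\pi_{\lambda-\epsilon}).
\]

Case (b) is excluded whenever the $\lambda$-optimal switching policies have a common recurrent state, which is the kind of property asserted in~\cite{luo}. The next result gives two sufficient conditions. Together they cover both numerical examples of~\cite{luo}.

\begin{proposition}\label{prop:exclude}
Under the assumptions of Theorem~\ref{thm:main}, case (b) cannot occur if either
\begin{enumerate}
\item[i.] $M$ is aperiodic and $\mu$ has a unique maximizer; or
\item[ii.] all entries of $M$ are positive, $g(z,\theta)=z$ for all $z$ and $\theta$, and every $\rho_{i,j}$ with $i\ne j$ is unbounded.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:exclude}.
\end{IEEEproof}

\section{Counterexamples}\label{sec:examples}
This section shows that the three corrections are needed. In each example the penalties are positive constants for $\delta\ge1$ and the estimate is eventually constant, so the premises of~\cite{luo} hold.

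In the first two examples the source is i.i.d.\ uniform on $\{1,2,3\}$ and $p_s=1/2$. Ties are broken so that $g(z,\theta)=z$, as in~\cite[Corollary~1]{luo}. There are only countably many switching policies. Hence, for all but countably many budgets, none has frequency $F_{\max}$, and the hypothesis of~\cite[Theorem~3(ii)]{luo} is met.

\subsection{Ties at the Critical Multiplier}
Let every error cost $1$. The stored value then has no effect on expected costs, so each slot can be optimized separately. A transmission during an error costs $\lambda$ and saves $1/2$ on average. For $\lambda<1/2$, a $\lambda$-optimal switching policy transmits in every error state and has frequency $2/3$. For $\lambda>1/2$, it transmits in no recurrent state.

So for $F_{\max}<2/3$ the breakpoint is $\lambda=1/2$, and $\pi_{\lambda-\epsilon}$ and $\pi_{\lambda+\epsilon}$ differ in infinitely many states, not in one. The neighbors must be found among the policies that are optimal at $\lambda$ itself.

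\subsection{Disjoint Recurrent Classes}
Let $0<F_{\max}<1/3$ and
\[
\rho_{2,1}=\rho_{3,1}=4,\quad \rho_{1,2}=\rho_{1,3}=1,\quad \rho_{2,3}=\rho_{3,2}=8.
\]
Take $\lambda=3$. With penalty $\rho$, idling costs $\rho$ and transmitting costs $\rho/2+3$. Transmitting is strictly better for $\rho=8$ and strictly worse for $\rho\in\{0,1,4\}$. Averaged over the source, the better action costs $(4+4)/3$ when $z=1$ and $(1+7)/3$ when $z\in\{2,3\}$. Hence every policy has $\J+3F\ge8/3$, and an occupation measure attains equality exactly when it uses only the better actions.

These actions give two classes. In one, $z=1$ forever and $F=0$. In the other, $z\in\{2,3\}$ forever and $F=1/3$. A coin toss between their completions attains $\J=8/3-3F_{\max}$ within the budget. Every optimal policy therefore has $\J+3F=8/3$ and $F=F_{\max}$. No stationary policy with a single positive recurrent class has both properties, so no simple mixture is optimal.

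\subsection{Transmitting While the Estimate Is Correct}\label{sec:correct}
Let $\mathbb{X}=\{0,1\}$, $M_{0,1}=0.2$, $M_{1,0}=0.3$ and $F_{\max}=0.4$. Then $g(z,\theta)=1$ exactly when $z=1$ and $\theta\le2$. A miss costs $\rho_{1,0}=1$, and a false alarm costs a small constant $\rho_{0,1}>0$.

Let $\pi^\circ$ transmit exactly when $X_t=1$, so that $F(\pi^\circ)=0.4$. Under any policy, $\hat X_t=1$ with $t\ge3$ requires $X_\tau=H_\tau=1$ for some $\tau\in\{t-2,t-1,t\}$. Under $\pi^\circ$ this condition is also sufficient. So each such miss of $\pi^\circ$ is a miss of every policy.

Now take a policy that idles whenever the estimate is correct. Consider seven slots in which the source equals $1$ and the channel states are $0,0,0,1,1,0,0$. If the policy idles in the fourth slot, it misses there. If it transmits, it idles in the fifth slot and misses in the seventh. The policy $\pi^\circ$ misses in neither. Disjoint windows of this kind occur with some frequency $c>0$ that does not depend on the policy or the penalties. For $\rho_{0,1}<c$, therefore, $\pi^\circ$ is strictly better than every policy of the form~\cite[Eq.~(22)]{luo} and every mixture of such policies.

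\section{Conclusion}\label{sec:conclusion}
For summable penalties and an eventually periodic MAP estimate, the switching structure follows from sorting an occupation measure, and the mixture follows from choosing a sorted optimum of largest norm. The argument recovers the coefficient of Luo and Pappas and shows that disjoint recurrent classes are the only obstacle to a simple mixture. We have not treated sources whose MAP estimate never becomes periodic; they also lie outside the proof in~\cite{luo}.

\appendices
\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}
\textit{Parts (i) and (ii):} The row sums of $A$ are at most $\kappa$. By~\eqref{eq:tail}, every $q\in\Q$ gives mass at most $\kappa^{d-1}$ to $\{\delta\ge d\}$. So does $\bar q_T$, because $D_t\ge d$ requires the source to have kept its value for $d-1$ steps. Since $\mathbb{K}$ is finite, the probability vectors with this tail bound form a compact subset of $\ell^1$.

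Both sides of~\eqref{eq:balance} are continuous in $q$, and for $\bar q_T$ they differ by at most $2/T$ in norm. Hence $\Q$ is closed and contains all limit points of $\bar q_T$. The function $F$ is bounded and linear, and $\J$ is lower semicontinuous by Fatou's lemma. The $T$-slot averages in~\eqref{eq:J} and~\eqref{eq:F} equal $\J(\bar q_T)$ and $F(\bar q_T)$, which gives the two inequalities. If $\pi$ is stationary, each $\bar q_T$ follows $\pi$, and so does each limit point.

\textit{Part (iii):} Fix $m\ge1$. By (ii), some $q\in\Q$ follows the policy that transmits exactly when $\delta\ge m$. Then $F(q)\le\kappa^{m-1}$. For $d\ge m$, equation~\eqref{eq:tail} reads $N(d+1)=p_fN(d)A$. Errors of type $(i,j)$ with $\delta\ge d$ therefore have mass at most $(M_{i,i}p_f)^{d-m}$, and Assumption~\ref{as:growth} gives $\J(q)<\infty$.

\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}
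Let $\pi$ be the completion of $q$.

\textit{Accessibility:} Call a context \emph{used} if it belongs to a state of $C$. The source is irreducible, so any context of $\mathbb{K}$ can be reached from any other by suitable source moves, deliveries and losses. In unused contexts $\pi$ transmits, so both a delivery and a loss are possible there. From every state, $\pi$ can therefore reach some $(k,\delta)$ with $k$ used, say $(k,\delta')\in C$.

Under either action, there is a positive probability that nothing is delivered and the source changes value. By P1 and P2, this event leads to the same state from $(k,\delta)$ as from $(k,\delta')$, and that state lies in the closed set $C$. Thus each state of $C$ is accessible from everywhere. Altering the action at a state does not affect the accessibility of that state, so $\pi'$ is unichain. By Lemma~\ref{lem:compact}, $\bar q_T\to q_{\pi'}$ under $\pi'$, and the frequencies converge.

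\textit{Costs:} Choose $n>|\mathbb{K}|$ such that $\pi'=\pi$ for $\delta\ge n$. A state with $\delta\ge n$ is reached through a string of contexts $k,k^+,k^{++},\dots$ in which some context repeats. By P2 the repeated forecast is constant, and the string stays at that context afterwards. So $\delta\ge n$ occurs only in contexts $k=(x,r)$ with $k^+=k$, and there $(k,\delta+1)$ is entered only from $(k,\delta)$. For such $k$ and $\delta\ge n$, put
\[
b_k(\delta)=\prod_{d=n}^{\delta-1}M_{x,x}\big(1-p_s\pi(k,d)\big).
\]
Then $\Pr[S_t=(k,\delta)]\le b_k(\delta)$ for all $t$ under $\pi'$, and $q(k,\delta)=q(k,n)b_k(\delta)$.

We claim that $\sum_{\delta\ge n}b_k(\delta)\rho_k(\delta)<\infty$. If $\pi$ ever transmits in context $k$, this follows from~\eqref{eq:monotone} and Assumption~\ref{as:growth}. If not, the definition of the completion shows that $q$ has idle mass at arbitrarily large $\delta$ in $k$. Then $q(k,n)>0$, and the sum is at most $\J(q)/q(k,n)$. Only finitely many states have $\delta<n$, so dominated convergence gives $\J(\bar q_T)\to\J(q_{\pi'})$.

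\section{Proof of Proposition~\ref{prop:exclude}}\label{app:exclude}
\textit{Part (i):} Every forecast is eventually equal to the maximizer $m$ of $\mu$. Under any policy and from any state, a long run without deliveries that ends with the source at $m$ has positive probability. So every closed class contains the state $((m,(m,m,\dots)),0)$.

\textit{Part (ii):} Contexts are now pairs $(x,z)$. Let $q$ minimize $\J+\lambda F$ over $\Q$ and have one class $C$. Let $z$ be a stored value that occurs in $C$. Runs without deliveries show that $C$ contains $((z,z),0)$, and also $(k,\delta)$ for every $k=(x,z)$ with $x\ne z$ and every $\delta\ge1$.

Suppose that $q$ never transmits in such a context $k$. Let $q'\in\Q$ follow the policy that always transmits, and denote its tails by primes. Its cost is finite as in Appendix~\ref{app:compact}, and $B'_k(1)>0$ because this policy can reach every context. Apply the proof of Lemma~\ref{lem:sort} to $q_\epsilon=(1-\epsilon)q+\epsilon q'$. For each fixed $d$ and small $\epsilon$, its tails satisfy $N_k(d)\ge B_k(1)=\epsilon B_k'(1)$, so
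\begin{align*}
W_k(d)-W_k^*(d)&\ge W_k(d)-h_k(N_k(d))\\
&=\epsilon p_s\big(B'_k(1)-B'_k(d)\big).
\end{align*}
Since $B'_k(d)\to0$ and $\rho_k$ is unbounded, \eqref{eq:cost} gives $(\J(q_\epsilon)-\J(q_\epsilon^*))/\epsilon\to\infty$ as $\epsilon\downarrow0$. This is impossible, because sorting preserves $F$ and $q_\epsilon$ is within $O(\epsilon)$ of minimizing $\J+\lambda F$.

Hence $q$ transmits in $k$, and $C$ contains $((x,x),0)$. Every such class thus contains all states with $\delta=0$, so no two are disjoint.

\begin{thebibliography}{16}

\bibitem{maatouk}
A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol.~28, no.~5, pp.~2215--2228, 2020.

\bibitem{luo-cost}
J.~Luo and N.~Pappas, ``On the cost of consecutive estimation error: Significance-aware non-linear aging,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~10, pp.~7976--7989, 2025.

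\bibitem{luo}
J.~Luo and N.~Pappas, ``On the role of age and semantics of information in remote estimation of Markov sources,'' arXiv:2507.18514, 2025.

\bibitem{beutler}
F.~J. Beutler and K.~W. Ross, ``Optimal policies for controlled Markov chains with a constraint,'' \emph{J. Math. Anal. Appl.}, vol.~112, no.~1, pp.~236--252, 1985.

\bibitem{sennott}
L.~I. Sennott, ``Constrained average cost Markov decision chains,'' \emph{Probab. Eng. Inf. Sci.}, vol.~7, no.~1, pp.~69--83, 1993.

\bibitem{ceran}
E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Average age of information with hybrid ARQ under a resource constraint,'' arXiv:1710.04971, 2017.

\bibitem{bountrogiannis}
K.~Bountrogiannis, A.~Ephremides, P.~Tsakalides, and G.~Tzagkarakis, ``Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ,'' arXiv:2603.28369, 2026.

\bibitem{altman}
E.~Altman and A.~Shwartz, ``Markov decision problems and state-action frequencies,'' \emph{SIAM J. Control Optim.}, vol.~29, no.~4, pp.~786--809, 1991.

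\bibitem{ross}
K.~W. Ross, ``Randomized and past-dependent policies for Markov decision processes with multiple constraints,'' \emph{Oper. Res.}, vol.~37, no.~3, pp.~474--477, 1989.

\bibitem{borkar}
V.~S. Borkar, ``Ergodic control of Markov chains with constraints---the general case,'' \emph{SIAM J. Control Optim.}, vol.~32, no.~1, pp.~176--186, 1994.

\bibitem{feinberg}
E.~A. Feinberg and U.~G. Rothblum, ``Splitting randomized stationary policies in total-reward Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~37, no.~1, pp.~129--153, 2012.

\bibitem{sun}
B.~Sun and N.~Pappas, ``Resource-constrained semantic-aware remote estimation with overlapping sensor coverage,'' arXiv:2609.07563, 2026.

\bibitem{dadlani}
A.~Dadlani, H.~Tabassum, M.~Senthil Kumar, and M.~Moradian, ``Joint freshness and age-dispersion control over finite-state Markov wireless channels,'' arXiv:2609.16569, 2026.

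\bibitem{zanni}
M.~Zanni, M.~Assaad, and T.~Soleymani, ``Age of incorrect information for pull-based state estimation of general Markov sources,'' arXiv:2608.13248, 2026.

\bibitem{lieb}
E.~H. Lieb and M.~Loss, \emph{Analysis}, 2nd~ed. Providence, RI, USA: Amer. Math. Soc., 2001.

\bibitem{norris}
J.~R. Norris, \emph{Markov Chains}. Cambridge, UK: Cambridge Univ. Press, 1997.

\end{thebibliography}
\end{document}
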